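\documentclass[letterpaper,DIV=11,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert_2}

\title{Spiked Wishart Eigenvalues by Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalues of a Wishart matrix with $k$ spikes can be sampled from a
band matrix with independent normal and $\chi$ entries. Existing proofs
reduce the Gaussian data matrix by a sequence of random reflections and
track the joint distribution of its entries along the way. Here, we give a
short proof that needs neither the sequence nor the tracking. The band matrix
is read directly off the data matrix, by replacing disjoint pieces of its rows
and columns with their norms, and one elementary lemma shows that no
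replacement changes the eigenvalue distribution. The proof covers all
dimensions and any number of spikes, including the pseudo-Wishart case.
\end{abstract}

\tableofcontents

\subsection{Introduction}

A spiked Wishart matrix is a product $\mathbf{W}=\mathbf{G}\mathbf{G}^T$ in
which $\mathbf{G}$ is an $m\times n$ matrix of independent centered normal
entries, each of the first $k$ rows has a variance of its own, and the other
rows have variance 1. When $n<m$ it is also called pseudo-Wishart. To sample
its eigenvalues, one may use in place of $\mathbf{G}$ a matrix $\mathbf{H}$
that has independent entries and at most $k+1$ non-zero diagonals.

Without spikes, this is the bidiagonal model of (Silverstein 1985) and
(Dumitriu and Edelman 2002), a relative of the tridiagonal model of (Trotter
1984). One spike is treated in (Bloemendal and Vir\'ag 2013) and (Forrester
2024). The general case is the main theorem of (Brooks 2024). The same band
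matrix appears earlier in (Bloemendal and Vir\'ag 2016, Section 2.2), and its
block form is used in (Ram\'irez and Rider 2017) and (Rider and Valk\'o 2026).
All the derivations we know of transform $\mathbf{G}$ into $\mathbf{H}$ by
orthogonal matrices chosen from the data. The singular values are then
preserved exactly, and the work lies in finding the joint distribution of the
entries that come out.

Here, we use the fact that the singular values need only be preserved in
distribution. This lets us build each entry of $\mathbf{H}$ from its own set
of entries of the original $\mathbf{G}$, so that the independence and the
degrees of freedom are visible from the start. We then pass from $\mathbf{G}$
to $\mathbf{H}$ by replacing one piece at a time, in the manner of (Lindeberg
1922), except that our replacements incur no error.

\subsection{Preliminaries}

Matrices are real, and the notation follows (Brooks 2024). Write
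$e_1=[1,0,\ldots,0]$, and write $\sigma\chi_d$ for the distribution of the
2-norm of a vector of $d$ iid $N(0,\sigma^2)$ entries.

Call a random matrix $\mathbf{Y}$ \emph{rotationally symmetric} if
$\mathbf{Y}\mathbf{Q}$ is distributed as $\mathbf{Y}$ for each constant
orthogonal $\mathbf{Q}$. The one fact we need about the normal distribution is
that this holds when the rows of $\mathbf{Y}$ are independent with
distributions $N(0,\sigma_i^2\mathbf{I})$.

To \emph{collapse} a piece $x$ of a row or column of a matrix is to overwrite
its first entry with $\norm{x}$ and its other entries with 0. The rest of the
matrix is left as it is.

\begin{lemma}\label{lem}
Let
\[
\mathbf{M}=\left[\begin{array}{c|c} & 0\\ \mathbf{A} & x\\ & \mathbf{Y}\end{array}\right]
\]
be a random matrix, where $x$ is a row vector and the other blocks may be
empty. If $\mathbf{Y}$ is rotationally symmetric and independent of
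$(\mathbf{A},x)$, then collapsing $x$ does not change the joint distribution
of the singular values.
\end{lemma}

\begin{proof}
By independence and Fubini's theorem, it suffices to treat constant
$\mathbf{A}$ and $x$. Take a constant orthogonal $\mathbf{Q}$ with
$x\mathbf{Q}=\norm{x}e_1$. Then
\[
\mathbf{M}\begin{bmatrix}\mathbf{I}&0\\0&\mathbf{Q}\end{bmatrix}
=\left[\begin{array}{c|c} & 0\\ \mathbf{A} & \norm{x}e_1\\ & \mathbf{Y}\mathbf{Q}\end{array}\right]
\]
has the singular values of $\mathbf{M}$ and the distribution of the collapsed
matrix.
\end{proof}

\subsection{\texorpdfstring{The band model for the $k$ spiked Wishart}{The band model for the k spiked Wishart}}

\begin{theorem}[Bloemendal and Vir\'ag 2016; Brooks 2024]\label{thm}
Let $m,n,k\ge1$, and let $\sigma_1,\ldots,\sigma_m\ge0$ with $\sigma_i=1$ for
$i>k$. Let $\mathbf{G}$ and $\mathbf{H}$ be $m\times n$ matrices, each with
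independent entries, where $\mathbf{G}_{i,j}\sim N(0,\sigma_i^2)$ and
\begin{enumerate}
\item $\mathbf{H}_{i,j}\sim\sigma_i\chi_{n-i+1}$ if $j=i$,
\item $\mathbf{H}_{i,j}\sim\sigma_i\chi_{m-i+1}$ if $j=i-k$,
\item $\mathbf{H}_{i,j}\sim N(0,\sigma_i^2)$ if $i-k<j<i$, and
\item $\mathbf{H}_{i,j}=0$ otherwise.
\end{enumerate}
Then the ordered eigenvalues of $\mathbf{H}\mathbf{H}^T$ have the same joint
distribution as those of $\mathbf{G}\mathbf{G}^T$.
\end{theorem}

No relation between $m$, $n$ and $k$ is assumed, and the unspiked case is
$k=1$, $\sigma_1=1$. Since $\mathbf{G}$ and $\mathbf{H}$ have the same size,
it is enough to compare their singular values.

For $1\le i\le\min(m,n)$, mark out the following pieces of $\mathbf{G}$:
\[
r_i=[\mathbf{G}_{i,i},\ldots,\mathbf{G}_{i,n}],\qquad
c_i=[\mathbf{G}_{i+k,i},\ldots,\mathbf{G}_{m,i}]^T,
\]
omitting $c_i$ if $i+k>m$. The pieces are disjoint, so collapsing all of them
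gives a matrix with independent entries. This matrix has
$\norm{r_i}\sim\sigma_i\chi_{n-i+1}$ at $(i,i)$, it has
$\norm{c_{i-k}}\sim\chi_{m-i+1}$ at $(i,i-k)$, where $\sigma_i=1$, and it has
the original entries of $\mathbf{G}$ between these two diagonals and zeros
elsewhere. We may therefore take it as $\mathbf{H}$. For example, let $m=6$,
$n=4$ and $k=2$. Labelling each entry by its piece, or by $*$ if it lies in
none, the construction is
\[
\begin{bmatrix}
r_1&r_1&r_1&r_1\\
{*}&r_2&r_2&r_2\\
c_1&*&r_3&r_3\\
c_1&c_2&*&r_4\\
c_1&c_2&c_3&*\\
c_1&c_2&c_3&c_4
\end{bmatrix}
\quad\longmapsto\quad
\begin{bmatrix}
\sigma_1\chi_4&0&0&0\\
{*}&\sigma_2\chi_3&0&0\\
\chi_4&*&\chi_2&0\\
0&\chi_3&*&\chi_1\\
0&0&\chi_2&*\\
0&0&0&\chi_1
\end{bmatrix}.
\]

Now perform the collapses one at a time, in the order
$r_1,c_1,r_2,c_2,\ldots$
\begin{itemize}
\item When $r_i$ is reached, everything directly above it is 0, because
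$r_1,\ldots,r_{i-1}$ have been collapsed. Let $\mathbf{Y}$ be the block
directly below it (rows $>i$, columns $\ge i$).
\item When $c_i$ is reached, everything directly to its left is 0, because
$c_1,\ldots,c_{i-1}$ have been collapsed. Let $\mathbf{Y}^T$ be the block
directly to its right (rows $\ge i+k$, columns $>i$).
\end{itemize}
In both cases the block meets no earlier piece. So it still holds the original
entries of $\mathbf{G}$, and it is independent of the rest of the current
matrix, which is a function of the other entries of $\mathbf{G}$. Also,
$\mathbf{Y}$ is rotationally symmetric: in the first case the variance is
constant along each row, and in the second all variances are 1 since $i+k>k$.
Hence Lemma~\ref{lem} applies, to the current matrix in the first case and to
its transpose in the second. No collapse changes the distribution of the
singular values, and Theorem~\ref{thm} follows. \qed

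\subsection{Discussion}

The proof inherits two things from the Householder reduction: rotational
symmetry, and the order in which rows and columns are visited. The rotation in
Lemma~\ref{lem} is older still. It is the usual first step towards the
decomposition of (Bartlett 1933); see (Wijsman 1957).

What the proof removes is the induction on the distribution of the entries. In
the Householder reduction, each reflection overwrites the unreduced block, and
the next reflection is computed from the result. An entry of $\mathbf{H}$ is
thus a function of the reflections that precede it. One has to carry a
description of the finished entries, the unfinished entries and their mutual
independence, and restore it at every step. In (Brooks 2024) this description
has six parts. Above, the rotation is discarded as soon as the lemma is
proved. No rotations are composed, no entry is changed more than once, and
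every independence claim holds because two sets of entries of $\mathbf{G}$ are
disjoint. The degrees of freedom are the lengths of the pieces, and $m\le n$
and $m>n$ are handled together.

The two constructions give different functions of $\mathbf{G}$. For $k=1$,
collapsing sends
$\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ to
$\left[\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right]$, which does not
even have the same rank. Reflections are therefore still the tool for reducing
a given data matrix to band form. The theorem, and the sampling and fitting
procedures that (Brooks 2024) builds on it, use only equality in distribution.

\subsection*{References}
\addcontentsline{toc}{subsection}{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Bartlett, M. S. 1933. ``On the Theory of Statistical Regression.''
\emph{Proceedings of the Royal Society of Edinburgh} 53: 260--83.

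\item Bloemendal, Alex, and B\'alint Vir\'ag. 2013. ``Limits of Spiked Random
Matrices I.'' \emph{Probability Theory and Related Fields} 156: 795--825.
arXiv:1011.1877.

\item Bloemendal, Alex, and B\'alint Vir\'ag. 2016. ``Limits of Spiked Random
Matrices II.'' \emph{Annals of Probability} 44 (4): 2726--69. arXiv:1109.3704.

\item Brooks, Thomas G. 2024. ``Sampling Spiked Wishart Eigenvalues.''
arXiv:2410.05280.

\item Dumitriu, Ioana, and Alan Edelman. 2002. ``Matrix Models for Beta
Ensembles.'' \emph{Journal of Mathematical Physics} 43 (11): 5830--47.

\item Forrester, Peter J. 2024. ``On Efficient Sampling Schemes for the
Eigenvalues of Complex Wishart Matrices.'' arXiv:2401.12409.

\item Lindeberg, J. W. 1922. ``Eine neue Herleitung des Exponentialgesetzes in
der Wahrscheinlichkeitsrechnung.'' \emph{Mathematische Zeitschrift} 15:
211--25.

\item Ram\'irez, Jos\'e A., and Brian Rider. 2017. ``Spiking the Random Matrix
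Hard Edge.'' \emph{Probability Theory and Related Fields} 169: 425--67.
arXiv:1506.04988.

\item Rider, Brian, and Benedek Valk\'o. 2026. ``Solvable Families of Random
Block Tridiagonal Matrices.'' \emph{SIGMA} 22: 049. arXiv:2412.04579.

\item Silverstein, Jack W. 1985. ``The Smallest Eigenvalue of a Large
Dimensional Wishart Matrix.'' \emph{Annals of Probability} 13 (4): 1364--68.

\item Trotter, Hale F. 1984. ``Eigenvalue Distributions of Large Hermitian
Matrices; Wigner's Semi-Circle Law and a Theorem of Kac, Murdock, and
Szeg\H{o}.'' \emph{Advances in Mathematics} 54 (1): 67--82.

\item Wijsman, Robert A. 1957. ``Random Orthogonal Transformations and Their
Use in Some Classical Distribution Problems in Multivariate Analysis.''
\emph{Annals of Mathematical Statistics} 28 (2): 415--23.
\end{list}

\end{document}
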